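# Beyond Finite Hierarchies: An Exact Axiomatization of Lexicographic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakerinava, Ravanbakhsh and Oberman (2025) state that a preference over lotteries of event sequences is complete, transitive, independent and memoryless exactly when it comes from finite-dimensional lexicographic rewards with lower triangular multipliers. We show that these axioms are too weak: they permit a pair of comparisons that no such reward reproduces, in any dimension. We give the representation that they do characterize, in which past events can move future utility between priority levels. We then find necessary and sufficient axioms for finite-dimensional rewards to reproduce (i) the whole preference, (ii) its restriction to any finite set of sequences, and (iii) any finite set of its comparisons. Finally, with no assumption on dimension or continuity, we prove that a weak form of impatience is necessary and sufficient for all finite episodic Markov Decision Processes (MDPs) to have stationary optimal policies.

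## 1 Introduction

Choosing a format for rewards is also choosing which goals can be expressed. An axiomatic characterization makes this choice explicit, by listing the properties of a preference that are equivalent to the existence of a reward in that format. For scalar rewards, such characterizations were given by Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023). They rely on a continuity axiom, which excludes strict priorities such as safety before performance.

Shakerinava, Ravanbakhsh and Oberman (2025), henceforth SRO, remove continuity. Their main theorem asserts that Completeness, Transitivity, Independence and Memorylessness hold if and only if the preference lexicographically compares expectations of a utility satisfying

$$u(e\cdot\tau)=r(e)+\Gamma(e)\,u(\tau).\tag{1}$$

Here $r(e)\in\mathbb R^d$ for some finite $d$, and $\Gamma(e)$ is zero or lower triangular with positive diagonal. They call the resulting model a Lexicographic MDP (LMDP).

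Their proof takes $d$ from a theorem of Hausner (1954). That theorem guarantees a finite $d$ when there are finitely many outcomes, but there are infinitely many event sequences. The statement fails as a result, and Blackwell's optimality criterion is already a counterexample. Allowing infinite triangular matrices does not repair it. We determine what the four axioms characterize, which axioms characterize LMDPs, and when optimal policies exist.

### 1.1 Outline and Summary of Results

Sections 2 and 3 cover earlier work and notation. Section 4 gives a counterexample to the statement of SRO and the general representation (Theorem 2). Section 5 contains our main result (Theorem 3). The two theorems give the following equivalences, in which each row describes a strictly smaller class than the row above.

| Added to the four axioms | Equivalent representation |
|---|---|
| Nothing | Rewards of arbitrary dimension with *echelon* multipliers |
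| Reordering and Stake Independence | An LMDP for each finite set of comparisons |
| Commensurability | An LMDP for all lotteries over each finite set of sequences |
| $d$ Levels | A single $d$-dimensional LMDP |

The second row takes the most work. It describes exactly the preferences that no finite data set can distinguish from an LMDP. Section 6 extends the fundamental theorem of LMDPs to arbitrary dimension and replaces its discounting assumption by a necessary and sufficient condition (Theorem 4). Sections 7 and 8 discuss limitations and conclude. Proofs are in Appendix A.

## 2 Related Works

**Lexicographic Expected Utility.** Hausner (1954) reduced expected utility without continuity to ordered vector spaces, whose structure was described by Hausner and Wendel (1952) and, in countable dimension, by Erdős (1956). Fishburn (1971) and Nakamura (2002) study finite-dimensional representations for static choice. Order-preserving matrices appear as "matrix probabilities" in LaValle and Fishburn (1992). Theorem 2 is a fairly direct application of this theory.

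**Axioms for Sequential Decision-Making.** Memorylessness descends from the stationarity axiom of Koopmans (1960). The results of Pitis (2019), Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) assume continuity, as does the history-dependent theory of Haskell (2026). The closest work is SRO, whose setting and recursion we adopt. We know of no earlier correction of their theorem, nor of an earlier characterization of LMDPs on finite data. Two of our techniques are borrowed. The rank argument in Theorem 3(i) is standard for weighted automata (Carlyle and Paz, 1971). Theorem 3(iii) solves a problem over an ordered field and transfers the solution to $\mathbb R$, as in the modern form of Artin's solution of Hilbert's 17th problem (Marshall, 2008).

**Optimal Policies without Scalar Rewards.** Sobel (1975) studies stationary policies and policy improvement in ordinal dynamic programs. Colaço Carr et al. (2024) prove that optimal policies exist for finite horizons without assuming a reward. Blackwell (1962) and Veinott (1969) treat particular lexicographic criteria. SRO treat finite $d$ when every diagonal entry of $\Gamma$ is below $1$. The sufficiency half of Theorem 4 adapts the policy improvement argument of Howard (1960).

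## 3 Background

### 3.1 Preferences over Event Sequences

Let $\mathcal E$ be any set of events, $\mathcal E^*$ the set of finite sequences of events, and $\varepsilon$ the empty sequence. Let $\Delta(F)$ denote the finitely supported lotteries on $F\subseteq\mathcal E^*$. We identify a sequence with the lottery concentrated on it. The operation $\sigma\cdot p$ prefixes $\sigma$ to every outcome of $p$, and extends linearly to signed combinations of lotteries.

A *domain* is a convex set $\mathcal D$ of distributions on $\mathcal E^*$ that contains $\varepsilon$ and is closed under prefixing. The smallest domain is $\Delta(\mathcal E^*)$. A preference is a relation $\succsim$ on a domain, with strict part $\succ$ and indifference $\approx$. We call the following the *basic axioms*.

> **Axioms 1 and 2 (Completeness and Transitivity).** The relation $\succsim$ is a total preorder.

> **Axiom 3 (Independence).** For all lotteries $p,q,m$ and $\alpha\in(0,1]$, we have $p\succsim q$ if and only if $\alpha p+(1-\alpha)m\succsim\alpha q+(1-\alpha)m$.

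> **Axiom 4 (Memorylessness).** Call $e$ *terminal* if $e\cdot p\approx e\cdot q$ for all $p,q$. Every other event satisfies $e\cdot p\succsim e\cdot q\iff p\succsim q$ for all $p,q$.

We write $\mathcal E_+$ for the set of non-terminal events.

A *difference* is a function $x=\lambda(p-q)$ on $\mathcal E^*$, with $\lambda>0$ and $p,q\in\mathcal D$. Differences form a vector space. For $\mathcal D=\Delta(\mathcal E^*)$ they are the finitely supported functions with sum zero. We write $x\succsim y$ when $x-y=\lambda(p-q)$ with $\lambda>0$ and $p\succsim q$, and similarly for $\succ$. Under Axioms 1–3 the choice of $\lambda,p,q$ does not matter (Appendix A.1). An inequality between differences is thus shorthand for a comparison of two lotteries. A *stake* is a difference $x\succ0$.

### 3.2 Lexicographic Spaces and Rewards

For a totally ordered set $I$, let $H(I)$ be the space of functions $I\to\mathbb R$ with well-ordered support. The *leading index* $\ell(v)$ of $v\neq0$ is the least element of its support, and its *leading term* is $(\ell(v),v_{\ell(v)})$. We order $H(I)$ by declaring $v>0$ when $v_{\ell(v)}>0$.

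A *lexicographic space over $I$* is a subspace of $H(I)$ in which every index is the leading index of some vector. An example is the space $\mathbb R^{(I)}$ of finitely supported functions. For $I=\{1,\dots,d\}$ the only example is $\mathbb R^d$.

> **Theorem 1 (Hausner and Wendel, 1952).** Every totally ordered real vector space is isomorphic, as an ordered vector space, to a lexicographic space.

The usual statement gives an embedding in some $H(I)$. Deleting the indices that never lead gives the form above.

Let $\mathcal L_+^{d\times d}$ be the set of lower triangular matrices with positive diagonal. These matrices preserve leading indices and signs.

**Definition 1.** A *$d$-dimensional LMDP reward*, for an integer $d\ge0$, is a pair of maps $r:\mathcal E\to\mathbb R^d$ and $\Gamma:\mathcal E\to\mathcal L_+^{d\times d}\cup\{0\}$. Its utility is defined by $u(\varepsilon)=0$, equation (1), and linearity. It *represents $\succsim$ on* a set $X$ of lotteries if $p\succsim q\iff u(p)\ge u(q)$ for all $p,q\in X$.

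Put $\Gamma(e_1\cdots e_n)=\Gamma(e_1)\cdots\Gamma(e_n)$. Rewards cancel in a difference $x$, so $u(\sigma\cdot x)=\Gamma(\sigma)u(x)$.

## 4 Sequential Lexicographic Expected Utility in Arbitrary Dimension

Theorem 3 of SRO states that the basic axioms yield an LMDP reward representing $\succsim$ on all lotteries. The next example refutes this with two comparisons.

**Example 1.** Let $\mathcal E=\{a,b\}$, and list the sequences by length and then alphabetically: $\varepsilon,a,b,aa,ab,ba,\dots$ Declare $p\succ q$ when $p$ gives more probability to the first sequence on which they differ. Prefixing preserves the order of the list, so the basic axioms hold on every domain. We have

$$\varepsilon\succ a\qquad\text{and}\qquad \tfrac13\,ab+\tfrac23\,baa\;\succ\;\tfrac13\,aba+\tfrac23\,ba.\tag{2}$$

An LMDP reward reproducing (2) would have $v=u(\varepsilon)-u(a)>0$ and $(\Gamma(ab)-2\Gamma(ba))v>0$. But this matrix is either zero or lower triangular with negative diagonal entries $-\Gamma_{ii}(a)\Gamma_{ii}(b)$. It cannot map a positive vector to a positive vector.

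Only the leading coordinate of $v$ was used, so infinitely many levels do not help as long as each multiplier preserves levels. An event must be allowed to change the priority of what follows it.

**Definition 2.** A linear map $G$ from a lexicographic space over $I$ to itself is *echelon* if there are a strictly increasing $\kappa:I\to I$ and numbers $\gamma_i>0$ such that, whenever $v$ has leading term $(i,c)$, the vector $Gv$ has leading term $(\kappa(i),\gamma_ic)$.

> **Theorem 2 (General Sequential Lexicographic Expected Utility Theorem).** A relation on a domain $\mathcal D$ satisfies the basic axioms if and only if there are a lexicographic space $\mathcal U$, a mixture-preserving $u:\mathcal D\to\mathcal U$ with $u(\varepsilon)=0$, rewards $r(e)\in\mathcal U$, and multipliers $\Gamma(e)$, each zero or echelon, such that for all $e,p,q$,
> $$p\succsim q\iff u(p)\ge u(q),\qquad u(e\cdot p)=r(e)+\Gamma(e)u(p).$$
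> If $\mathcal E$ is countable and $\mathcal D=\Delta(\mathcal E^*)$, one can take $\mathcal U=\mathbb R^{(I)}$ with $I$ countable.

See Appendix A.1 for the proof. A strictly increasing map from a finite ordered set to itself is the identity. For finite $I$ the echelon maps are therefore exactly $\mathcal L_+^{d\times d}$, and we recover the form stated by SRO. Their two-dimensional safety results make assumptions that bound the number of levels, so this gap does not affect them.

## 5 Exact Axioms for Lexicographic MDPs

In this section the domain is $\Delta(\mathcal E^*)$. We ask what must be added to the basic axioms to obtain finite-dimensional rewards, in each of three senses.

For stakes $x,y$, write $x\gg y$ if $x\succ Ky$ for all $K>0$. A single reward requires a bound on the length of such hierarchies. It is enough to impose the bound on short sequences.

> **Axiom 5 ($d$ Levels).** There are no stakes $x_1\gg\dots\gg x_{d+1}$ supported on sequences of length at most $d+1$.

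The next axiom allows infinitely many levels, but lets an event change the importance of a stake only by a finite factor.

> **Axiom 6 (Commensurability).** For every stake $x$ and $e\in\mathcal E_+$, there is $K>0$ with $K(e\cdot x)\succ x$ and $Kx\succ e\cdot x$.

Finitely many comparisons cannot tell a very small factor from an infinitesimal one. Finite data therefore call for weaker conditions, of which we need two.

> **Axiom 7 (Reordering).** If $x$ is a stake, $\rho\in\mathcal E_+^*$, and $\sigma'$ is a rearrangement of $\sigma\in\mathcal E^*$, then $\rho\cdot x\succ K(\sigma\cdot x-\sigma'\cdot x)$ for all $K>0$.

The order of the events preceding a stake may affect its value. The axiom says that this effect is infinitely less important than receiving the stake at all. It does not force multipliers to commute.

For stakes $x,y$, write $x\trianglelefteq y$ if $K(\rho'\cdot y)\succsim\rho\cdot x$ for some $K>0$ and $\rho,\rho'\in\mathcal E_+^*$. This means that $y$ can outweigh $x$, given suitable odds and suitable pasts. Write $x\asymp y$ if $x\trianglelefteq y$ and $y\trianglelefteq x$. For a finitely supported $f:\mathcal E^*\to\mathbb R$, put $f\cdot x=\sum_\sigma f(\sigma)\,\sigma\cdot x$.

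> **Axiom 8 (Stake Independence).** If $x$, $y$ and $f\cdot x$ are stakes with $x\asymp y$ and $x\asymp f\cdot x$, then $f\cdot y$ is a stake.

The positive and negative parts of $f$ describe two ways of receiving a stake, each after a random past and with some probability. If the first is non-negligibly better for $x$, it must also be better for any stake of comparable importance. This is a temporal analogue of postulate P4 of Savage (1954).

> **Theorem 3 (Characterization of LMDP Rewards).** Let $\succsim$ be a relation on $\Delta(\mathcal E^*)$.
>
> **(i)** A $d$-dimensional LMDP reward represents $\succsim$ on $\Delta(\mathcal E^*)$ if and only if the basic axioms and $d$ Levels hold.
>
> **(ii)** Every finite $F\subseteq\mathcal E^*$ admits an LMDP reward representing $\succsim$ on $\Delta(F)$ if and only if the basic axioms and Commensurability hold.
>
> **(iii)** Every finite $X\subseteq\Delta(\mathcal E^*)$ admits an LMDP reward representing $\succsim$ on $X$ if and only if the basic axioms, Reordering and Stake Independence hold.
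>
> In (ii) and (iii), the dimension can be taken to be at most the number of distinct nonempty suffixes of the sequences involved.

Appendix A.2 contains the proof. For a finite MDP with a finite horizon, part (iii) supplies a reward that ranks all deterministic policies correctly. Part (ii) supplies one that also ranks all randomized policies correctly.

Part (i) sharpens the scalar theory as well. Recall that Continuity requires, whenever $p\succsim q\succsim m$, that some mixture of $p$ and $m$ be indifferent to $q$.

**Corollary 1.** Under the basic axioms, Continuity for lotteries over sequences of length at most two implies a scalar representation (1) on all of $\Delta(\mathcal E^*)$.

*Proof.* Suppose $x\gg y$ are supported on such sequences, and let $m$ be uniform on the union of their supports. For small $\delta>0$ we have lotteries $m+\delta x\succ m+\delta y\succ m$. Continuity gives $\alpha x\approx y$ for some $\alpha\in[0,1]$, which is impossible. Now apply (i) with $d=1$. ∎

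The remaining examples separate the classes. Each defines $u$ by (1), with values in the polynomials $\mathbb R[t]$ and with sign-preserving multipliers, so each satisfies the basic axioms.

**Example 2 (Blackwell's criterion).** Let $\mathcal E=\{0,1\}$ and $r(e)=e$, and let $\Gamma(e)$ be multiplication by $t$. Then $u$ is the expected return as a function of the discount factor $t$. Call a polynomial positive if it is positive on some interval $(1-\delta,1)$. Commensurability holds with $K=2$. However, $1\gg1-t\gg(1-t)^2\gg\cdots$, so no single LMDP reward suffices. The utilities of sequences of length at most $d$ span only $d$ dimensions, so the length $d+1$ in Axiom 5 cannot be reduced.

**Example 3.** Use intervals $(0,\delta)$ in Example 2. Reordering holds because the multipliers commute. Stake Independence holds because each $f$ acts by multiplication in an ordered ring. Commensurability fails because $1\gg t$.

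**Example 4.** Order $\mathbb R[t]$ as in Example 3, and let $\mathcal E=\{a,b\}$, $r(a)=1$ and $r(b)=t$. Let $\Gamma(a)$ multiply by $t^2$. Let $\Gamma(b)$ fix even powers of $t$ and halve odd powers. These maps commute, so Reordering holds. The stakes $x=a-\varepsilon$ and $y=b-\varepsilon$ satisfy $x\succ y\succ a\cdot x$, so $x\asymp y$. For $f=b-\frac34\varepsilon$, the utilities of $f\cdot x$ and $f\cdot y$ are $1/4$ and $-t/4$. Stake Independence therefore fails.

In Example 1 the situation is reversed. The first nonzero coefficient of $f\cdot x$ is the product of those of $f$ and $x$, so Stake Independence holds. The comparisons (2) violate Reordering, with $x=\varepsilon-a$, $\sigma=ab$, $\rho=\sigma'=ba$ and $K=1$. Neither axiom can be omitted from (iii).

## 6 Properties of Optimal Policies in Arbitrary Dimension

The fundamental theorem of LMDPs (SRO, Theorem 7) assumes finite $d$ and $\Gamma_{ii}(e)<1$. This excludes Examples 1–4. It also excludes SRO's safety model, where $\Gamma_{11}(e)=1$ for non-terminal events. We now give the exact condition.

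An *episodic MDP* has finite state and action sets $\mathcal S,\mathcal A$ and finitely supported transition laws $\mathbb P(\cdot\mid s,a)$ on $(\mathcal S\times\mathcal E)\cup\{\text{stop}\}$. Every policy is required to stop almost surely from every state, but episode lengths may be unbounded.

A policy with finite memory, possibly randomized, turns the MDP into a finite Markov chain that emits events until it stops. Let $\Delta_{\rm fs}$ be the set of laws of the sequences emitted by such chains. It is a domain, since mixtures and prefixes are obtained by adding one initial state.

A finite-memory policy is *optimal at $s$* if its lottery from $s$ is weakly preferred to that of every finite-memory policy. It is *uniformly optimal* if it is optimal at every state. With $u$ from Theorem 2, let $V^\pi(s)$ be the utility of following $\pi$ from $s$, and let $Q^\pi(s,a)$ be the utility of taking $a$ and then following $\pi$.

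> **Axiom 9 (Weak Impatience).** For every stake $x$, event $e$ and $\lambda\in(0,1)$, we have $x\succ\lambda(e\cdot x)$.

In finite dimension, the axiom holds whenever $\Gamma_{ii}(e)\le1$ for all $i$ and $e$.

> **Theorem 4 (Fundamental Theorem for Memoryless Preferences).** Let $\succsim$ satisfy the basic axioms on $\Delta_{\rm fs}$. The following are equivalent.
>
> **(a)** Weak Impatience holds.
>
> **(b)** Every episodic MDP has an optimal finite-memory policy at each state.
>
> **(c)** Every episodic MDP has a stationary deterministic uniformly optimal policy.
>
> When these hold, $Q^\star=\max_\pi Q^\pi$ exists, and a stationary policy $\pi$ is uniformly optimal if and only if $\sum_a\pi(a\mid s)Q^\star(s,a)=\max_aQ^\star(s,a)$ for all $s$.

Appendix A.3 proves the theorem and derives SRO's Theorem 7 from it. The theorem covers their safety model in episodic MDPs whenever its second discount factor is at most $1$. It also covers Example 1, where $x\gg e\cdot x$ for every stake. That preference always has stationary optimal policies, although no LMDP reward reproduces even the two comparisons (2).

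## 7 Limitations and Future Work

The rewards in Theorem 3(ii) and (iii) depend on the finite set being represented, and Example 2 shows that this is unavoidable. The proof of (iii) gives no efficient way to fit them to data. Theorem 4 compares finite-memory policies in episodic MDPs, and we make no claim about arbitrary history-dependent policies or undiscounted continuing tasks. We also assume Completeness throughout. An analogue of (iii) for incomplete preferences remains open.

## 8 Conclusion

Without continuity, memoryless preferences still obey a reward recursion, but its multipliers may shift priority levels. Finite-dimensional LMDPs describe a proper subclass, which we have axiomatized globally, on finite sets of sequences, and on finite data. Stationary optimal policies exist well beyond this subclass: in episodic MDPs their existence is equivalent to Weak Impatience.

## A Proofs

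For positive vectors $v,w$ in a lexicographic space, the definition of the order gives

$$\ell(v)<\ell(w)\iff v>Kw\text{ for all }K>0.\tag{3}$$

We also use the following classical fact (cf. Erdős, 1956).

**Lemma 1.** A subspace $W\subseteq H(I)$ of finite or countable dimension has a basis of positive vectors with distinct leading indices. Taking coordinates in this basis identifies $W$ with $\mathbb R^{(J)}$, where $J=\ell(W\setminus\{0\})$, and preserves leading indices and signs.

*Proof.* Process a basis one vector at a time. While the current vector shares its leading index with an earlier one, subtract a multiple of the earlier one to cancel that entry. The leading index increases each time, so each earlier vector is used at most once. Finally, adjust the sign. In a nonzero combination of the resulting vectors, the participating vector of least leading index determines both the leading index and the sign. ∎

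### A.1 Proof of Theorem 2

($\Rightarrow$) We begin with Hausner's linearization. Suppose $\lambda(p-q)=\lambda'(p'-q')$ with $\lambda,\lambda'>0$, and put $\alpha=\lambda/(\lambda+\lambda')$. Then

$$\alpha p+(1-\alpha)q'=\alpha q+(1-\alpha)p'.$$

Compare both sides with $\alpha q+(1-\alpha)q'$. Independence gives $p\succsim q\iff p'\succsim q'$, and likewise with the comparisons reversed. So the sign of a difference is well defined.

Let $Z$ be the space of differences and $Z_+=\{x:x\succsim0\}$. If $p\succsim q$ and $p'\succsim q'$, then Independence and Transitivity give $\alpha p+(1-\alpha)p'\succsim\alpha q+(1-\alpha)q'$ for all $\alpha\in(0,1)$. Hence $Z_+$ is a convex cone. Completeness gives $Z=Z_+\cup(-Z_+)$. The quotient

$$\mathcal U=Z/(Z_+\cap-Z_+)$$

is therefore totally ordered, and by Theorem 1 we regard it as a lexicographic space. The map $u(p)=[p-\varepsilon]$ preserves mixtures and represents $\succsim$, and its values span $\mathcal U$.

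By Memorylessness, $\Gamma(e)[x]=[e\cdot x]$ is a well-defined linear map. It is zero for terminal $e$ and preserves strict signs otherwise. With $r(e)=u(e)$, the recursion follows from $e\cdot p-\varepsilon=(e-\varepsilon)+e\cdot(p-\varepsilon)$.

Let $G=\Gamma(e)$ with $e\in\mathcal E_+$. By (3), $\ell(v)<\ell(w)$ if and only if $\ell(Gv)<\ell(Gw)$. Thus $\ell(Gv)=\kappa(\ell(v))$ for a strictly increasing $\kappa$. Choose $b$ with leading term $(i,1)$, and let $(\kappa(i),\gamma_i)$ be the leading term of $Gb$, so that $\gamma_i>0$. If $v$ has leading term $(i,c)$, then $v-cb$ is zero or has leading index after $i$. Hence $Gv-cGb$ is zero or has leading index after $\kappa(i)$. This shows that $G$ is echelon.

If $\mathcal E$ is countable and $\mathcal D=\Delta(\mathcal E^*)$, then $\mathcal U$ has at most countable dimension and Lemma 1 applies.

($\Leftarrow$) A mixture-preserving map into a totally ordered vector space induces a relation satisfying Axioms 1–3. Memorylessness follows from $u(e\cdot p)-u(e\cdot q)=\Gamma(e)(u(p)-u(q))$, since echelon maps preserve signs. ∎

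From now on, $\mathcal U,u,r,\Gamma$ denote the objects just constructed. We abbreviate $\Gamma(\sigma)v$ to $\sigma v$, and $\sum_\sigma f(\sigma)\Gamma(\sigma)v$ to $fv$. The positive vectors of $\mathcal U$ are exactly the classes of stakes, so the axioms apply to them directly. Finite-dimensional rewards and their utilities are written $r',\Gamma',u'$.

### A.2 Proof of Theorem 3

#### Necessity

A violation of a basic axiom involves finitely many lotteries, and LMDP utilities satisfy these axioms. So the basic axioms hold in all three cases.

If a reward represents $\succsim$ on the normalized positive and negative parts of a nonzero difference $x$, then $u'(x)$ has the sign of $x$. In all three cases, we can therefore choose a reward that gives the correct signs to any finite list of differences. If $x$ and $\rho\cdot x$ are stakes on the list, then $\Gamma'(\rho)\ne0$, so $\Gamma'(\rho)\in\mathcal L_+^{d\times d}$.

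*(i)* By (3), a hierarchy of $d+1$ stakes would need $d+1$ leading indices in $\mathbb R^d$.

*(ii)* Given a stake $x$ and $e\in\mathcal E_+$, let $F$ contain the supports of $x$ and $e\cdot x$. The positive vectors $u'(x)$ and $\Gamma'(e)u'(x)$ have the same leading index. So for large $K$, both $K(e\cdot x)-x$ and $Kx-e\cdot x$ have positive utility. They are supported on $F$, and hence are stakes.

*(iii)* For Reordering, list $x$, $\rho\cdot x$ and $\rho\cdot x-K(\sigma\cdot x-\sigma'\cdot x)$. The matrices $\Gamma'(\sigma)$ and $\Gamma'(\sigma')$ have the same diagonal. Hence $\Gamma'(\rho)-K(\Gamma'(\sigma)-\Gamma'(\sigma'))\in\mathcal L_+^{d\times d}$, and the third difference is a stake.

For Stake Independence, list $x,y,f\cdot x,f\cdot y$. For each of the four assumed relations $x_1\trianglelefteq x_2$, also list the witnesses $\rho\cdot x_1$, $\rho'\cdot x_2$ and $K(\rho'\cdot x_2)-\rho\cdot x_1$. Their signs force $\ell(u'(x_1))\ge\ell(u'(x_2))$. Thus $u'(x)$, $u'(y)$ and $u'(f\cdot x)$ are positive with a common leading index $i$. The lower triangular matrix $M=\sum_\sigma f(\sigma)\Gamma'(\sigma)$ sends $u'(x)$ to $u'(f\cdot x)$, so $M_{ii}>0$. Therefore $u'(f\cdot y)=Mu'(y)>0$.

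#### Sufficiency in (i)

Let $\mathcal U_T$ be the span of the utilities of sequences of length at most $T$. Then $\mathcal U_0=0$, and (1) gives

$$\mathcal U_{T+1}=\mathcal U_1+\sum_e\Gamma(e)\,\mathcal U_T.$$

So once two consecutive spaces agree, all later ones agree with them. By Lemma 1, (3) and $d$ Levels, $\dim\mathcal U_{d+1}\le d$. One of the $d+1$ inclusions $\mathcal U_0\subseteq\dots\subseteq\mathcal U_{d+1}$ is therefore an equality, and $\dim\mathcal U\le d$.

Theorem 2 now gives an LMDP reward of dimension at most $d$. To reach dimension $d$, pad the rewards with zeros and the nonzero multipliers with an identity block.

#### Sufficiency in (ii)

We may enlarge $F$ to contain $\varepsilon$ and all suffixes of its elements. Put $W=\operatorname{span}u(F)$ and $d=\dim W\le|F|-1$. Let $\mathcal E_0$ be the finite set of non-terminal events occurring in $F$. The next lemma uses only the basic axioms, and will serve for (iii) too.

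**Lemma 2.** Let $\psi:W\to\mathbb R^d$ be a linear bijection. Suppose that $\psi(ev)$ and $\psi(v)$ have the same leading index and sign whenever $e\in\mathcal E_0$, $v\neq0$ and $v,ev\in W$. Then some $d$-dimensional LMDP reward has utility $\psi\circ u$ on $\Delta(F)$.

*Proof.* For $e\in\mathcal E_0$, let $W_e=\{v\in W:ev\in W\}$. By Lemma 1, $\psi(W_e)$ has a basis with distinct leading indices. Add standard unit vectors to obtain a basis $b_1,\dots,b_d$ of $\mathbb R^d$ with $\ell(b_i)=i$. Set $b_i'=\psi(e\,\psi^{-1}b_i)$ for the original vectors, and $b'_i=b_i$ for the added ones.

The matrices $B$ and $B'$ with these columns are lower triangular, and their corresponding diagonal entries are nonzero and of equal sign. Hence $\Gamma'(e)=B'B^{-1}$ lies in $\mathcal L_+^{d\times d}$, and

$$\Gamma'(e)\psi(v)=\psi(ev)\qquad\text{whenever }v,ev\in W.\tag{4}$$

Set $\Gamma'(e)=0$ for all other events. Then (4) also holds for terminal $e$.

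For $e\cdot\tau\in F$, define $r'(e)=\psi u(e\cdot\tau)-\Gamma'(e)\psi u(\tau)$. If $e\cdot\tau'\in F$ too, then (4) applied to $u(\tau)-u(\tau')$ shows that $\tau'$ gives the same value. Set the remaining rewards to zero. Induction on length gives $u'=\psi\circ u$ on $F$, and hence on $\Delta(F)$. ∎

For (ii), let $\psi$ be the order isomorphism given by Lemma 1. Commensurability and (3) give $\ell(ev)=\ell(v)$ for $e\in\mathcal E_+$ and $v\ne0$. So Lemma 2 applies, and the resulting reward represents $\succsim$ on $\Delta(F)$.

#### Sufficiency in (iii)

Events may now shift levels, so $\psi$ cannot in general preserve the order of $W$. We group the levels into blocks that events preserve, and construct new coordinates within each block.

**Step 1: blocks.** Let $|v|=\max(v,-v)$. Extend $\trianglelefteq$ to $\mathcal U$ by writing $v\trianglelefteq w$ when $\rho|v|\le K\rho'|w|$ for some $K>0$ and $\rho,\rho'\in\mathcal E_+^*$.

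Reordering with $\rho=\sigma'$ and $K=1$ gives $\sigma v\le2\sigma'v$ whenever $v\ge0$ and $\sigma,\sigma'\in\mathcal E_+^*$ are rearrangements of each other. If $\rho|v|\le K\rho'|w|$ and $\sigma|w|\le L\sigma'|z|$, with now arbitrary $\rho,\rho',\sigma,\sigma'\in\mathcal E_+^*$, it follows that

$$\sigma\rho|v|\le K\sigma\rho'|w|\le2K\rho'\sigma|w|\le2KL\,\rho'\sigma'|z|.$$

So $\trianglelefteq$ is transitive. It is total because $|v|\le|w|$ implies $v\trianglelefteq w$. The definition also gives

$$cv\trianglelefteq v\quad(c\in\mathbb R),\qquad v+w\trianglelefteq\max(|v|,|w|),\qquad ev\asymp v\quad(e\in\mathcal E_+).$$

For $z\ne0$, the sets

$$C_z=\{v:v\trianglelefteq z\},\qquad N_z=\{v\in C_z:v\not\asymp z\}$$

are therefore subspaces invariant under all events. If $v\in C_z\setminus N_z$ and $n\in N_z$, then $|n|<|v|$, so $v+n$ has the sign of $v$. The *block* $Y_z=C_z/N_z$ is thus a nonzero totally ordered vector space. Each $e\in\mathcal E_+$ acts on it as a *strictly positive* operator, meaning one that sends positive vectors to positive vectors.

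**Step 2: events commute on a block.** Let $a,b\in\mathcal E_+$ and $0<v\in C_z$. Suppose that $w=abv-bav\notin N_z$. After exchanging $a$ and $b$ if necessary, $w>0$. Since $v\trianglelefteq z\trianglelefteq w$, there are $\rho,\rho',K$ with

$$\rho v\le K\rho'w=K(\rho'ab\,v-\rho'ba\,v).$$

This contradicts Reordering. So the real algebra $\mathcal R$ of operators on $Y_z$ generated by the identity and the events is commutative.

**Step 3: $\mathcal R$ is ordered.** We claim that for every nonzero element of $\mathcal R$, either it or its negative is strictly positive. Represent the element by a finitely supported $f$. After changing its sign if necessary, there is $v>0$ with $v\asymp z$, $fv>0$ and $fv\asymp z$.

Choose $\rho,\rho',K$ with $\rho v\le K\rho'fv$, and put $g=2K(\rho'\cdot f)-\rho$. Then $gv\ge\rho v>0$ and $gv\in C_z$, so $gv\asymp v$. For any $w>0$ with $w\asymp z$, Stake Independence gives $gw>0$, that is,

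$$2K\rho'fw>\rho w.$$

Hence $fw>0$ and $w\trianglelefteq fw$. So the class of $fw$ in $Y_z$ is positive, which proves the claim.

Sums and products of strictly positive operators are strictly positive. Thus $\mathcal R$ is an ordered integral domain containing $\mathbb R$, and $Y_z$ is a torsion-free $\mathcal R$-module. The fraction field $\mathbb F$ of $\mathcal R$ is an ordered field extending $\mathbb R$, and $Y_z$ embeds in the $\mathbb F$-vector space $\mathbb F\otimes_{\mathcal R}Y_z$.

**Step 4: real discount factors on a block.** Fix a finite-dimensional real subspace $\overline W\subseteq Y_z$ and a finite $\mathcal E_0\subseteq\mathcal E_+$. Call a linear map $\varphi:\overline W\to\mathbb R$ *admissible* if for each $e\in\mathcal E_0$ there is a real $\gamma_e>0$ with

$$\varphi(e\xi)=\gamma_e\,\varphi(\xi)\qquad\text{whenever }\xi,e\xi\in\overline W.\tag{5}$$

We claim that, for any positive $\xi_1,\dots,\xi_n\in\overline W$, some admissible $\varphi$ is positive on all of them.

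First, no nontrivial nonnegative $\mathbb F$-combination of the $\xi_k$ vanishes. Indeed, clearing denominators turns such a combination into a nonempty sum of positive vectors of $Y_z$.

It follows that some $\mathbb F$-linear functional $\Phi$ on $\mathbb F\otimes_{\mathcal R}Y_z$ has $\Phi(\xi_k)>0$ for all $k$. This is Gordan's alternative, whose proof by elimination works over any ordered field. Write the inequalities in coordinates on the span of the $\xi_k$. To eliminate a variable, keep the rows in which it is absent, and combine each pair of rows in which it has opposite signs with positive weights that cancel it. The new system is solvable exactly when the old one is. Every row produced is a nontrivial nonnegative combination of the original rows, and so is nonzero. Once all variables are eliminated no row can remain, so the system is solvable.

Now take as unknowns the numbers $\gamma_e$ and the values of $\varphi$ on a real basis of $\overline W$. Impose (5) on a basis of each subspace $\{\xi\in\overline W:e\xi\in\overline W\}$, together with $\gamma_e>0$ and $\varphi(\xi_k)>0$. This is a finite system of polynomial equations and inequalities with real coefficients. It has a solution in $\mathbb F$: take $\varphi=\Phi|_{\overline W}$, and let $\gamma_e$ be the operator $e\in\mathcal R$.

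Tarski's transfer principle says that a finite system of real polynomial equations and inequalities that is solvable in an ordered field extension of $\mathbb R$ is solvable in $\mathbb R$ (Marshall, 2008, §1.4). This proves the claim.

The case $n=1$ shows that no nonzero vector is annihilated by all admissible functionals. They therefore span the dual of $\overline W$.

**Step 5: assembling the blocks.** Given $X$, let $F$ consist of $\varepsilon$ and all suffixes of sequences in the supports of its lotteries. Define $W$, $d$ and $\mathcal E_0$ as in (ii), and put

$$P=\{u(p)-u(q):p,q\in X,\ p\succ q\}.$$

Nonzero vectors $z\in W$ in different $\asymp$-classes give strictly nested spaces $W\cap C_z$. So there are finitely many classes. Choose positive representatives $z_1,\dots,z_m$ in decreasing order, and set $W_j=W\cap C_{z_j}$ and $W_{m+1}=0$. Then $W_1=W$ and $W\cap N_{z_j}=W_{j+1}$. Hence $\overline W_j=W_j/W_{j+1}$ is a subspace of $Y_{z_j}$.

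By Step 4, there is an admissible $\varphi_{j,1}$ on $\overline W_j$ that is positive on the classes of $z_j$ and of all vectors in $P\cap(W_j\setminus W_{j+1})$. Complete it to a basis $\varphi_{j,1},\dots,\varphi_{j,d_j}$ of the dual of $\overline W_j$ consisting of admissible functionals. Pull these back to $W_j$, extend them linearly to $W$, and define

$$\psi=(\varphi_{1,1},\dots,\varphi_{1,d_1},\ \dots,\ \varphi_{m,1},\dots,\varphi_{m,d_m}):W\to\mathbb R^d.$$

If $v\in W_j\setminus W_{j+1}$, then the first $j-1$ groups of coordinates of $\psi(v)$ vanish and the $j$th group does not. So $\psi$ is a bijection. The choice of $\varphi_{j,1}$ gives $\psi(v)>0$ for all $v\in P$.

Suppose that $v\in W_j\setminus W_{j+1}$, $e\in\mathcal E_0$ and $ev\in W$. Since $ev\asymp v$, we have $ev\in W_j\setminus W_{j+1}$. By (5), each coordinate in the $j$th group of $\psi(ev)$ is a positive multiple of the same coordinate of $\psi(v)$. The two vectors therefore have the same leading index and sign.

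Lemma 2 now gives a $d$-dimensional LMDP reward with $u'=\psi\circ u$ on $\Delta(F)$. For $p,q\in X$, the relation $p\succ q$ implies $u'(p)>u'(q)$, and $p\approx q$ implies $u'(p)=u'(q)$. The reward represents $\succsim$ on $X$. ∎

### A.3 Proof of Theorem 4

The following comparison principle replaces the usual contraction argument.

**Lemma 3.** Assume Weak Impatience. Consider a finite event-emitting chain with transition law $\mathbb P$ that stops almost surely from every state. Suppose that $\mathcal U$-valued functions $y$ and $g$ satisfy $g\ge0$ and

$$y(s)=g(s)+\sum_{s',e}\mathbb P(s',e\mid s)\,\Gamma(e)y(s').\tag{6}$$

Then $y\ge g$. If $g=0$, then $y=0$.

*Proof.* Let $n(s)=\max(-y(s),0)$. The multipliers are monotone, so

$$n(s)\le\sum_{s',e}\mathbb P(s',e\mid s)\,\Gamma(e)n(s').$$

Suppose that $n\ne0$, and let $i$ be the least leading index among its nonzero values. On the subspace of vectors that vanish before $i$, the $i$th coordinate is a monotone linear functional. For $v\ge0$ in this subspace, Weak Impatience gives $0\le\lambda\Gamma(e)v\le v$ for all $\lambda\in(0,1)$. So $\Gamma(e)v$ lies in the subspace too, and $(\Gamma(e)v)_i\le v_i$.

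The real vector $h(s)=n(s)_i\ge0$ therefore satisfies $h\le Mh$, where $M$ is the substochastic transition matrix on states. Since the chain stops, $M^k\to0$, and so $h=0$. This contradicts the choice of $i$. Hence $y\ge0$, and (6) gives $y\ge g$. When $g=0$, apply this to both $y$ and $-y$. ∎

**(a) $\Rightarrow$ (c).** Conditioning on the first transition expresses a lottery as a finite mixture. Theorem 2 therefore gives

$$Q^\pi(s,a)=\sum_{s',e}\mathbb P(s',e\mid s,a)\big(r(e)+\Gamma(e)V^\pi(s')\big).\tag{7}$$

Among the finitely many stationary deterministic policies, choose $\pi^\star$ to maximize $\sum_sV^\pi(s)$. Write $V^\star$ and $Q^\star$ for its values.

Suppose that $Q^\star(s_0,a)>V^\star(s_0)$, and let $\pi$ be $\pi^\star$ with its action at $s_0$ changed to $a$. Then $y=V^\pi-V^\star$ satisfies (6) for the chain of $\pi$, with $g(s)=Q^\star(s,\pi(s))-V^\star(s)$. This $g$ is positive at $s_0$ and zero elsewhere. Lemma 3 gives $\sum_sy(s)>0$, contradicting the choice of $\pi^\star$. Thus $V^\star(s)=\max_aQ^\star(s,a)$ for all $s$.

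Now let $\pi$ have finite memory, and consider its chain on state–memory pairs $(s,m)$. The function $y(s,m)=V^\star(s)-V^\pi(s,m)$ satisfies (6) with

$$g(s,m)=V^\star(s)-\sum_a\pi(a\mid s,m)\,Q^\star(s,a)\ge0.$$

So $y\ge g\ge0$, and $\pi^\star$ is uniformly optimal. By (7), $Q^\star=\max_\pi Q^\pi$. Lemma 3 also shows that $y=0$ if and only if $g=0$. For stationary $\pi$, this is the last assertion of the theorem.

**(c) $\Rightarrow$ (b).** This is immediate.

**(b) $\Rightarrow$ (a).** Suppose that $\lambda(e\cdot x)\succsim x$ for some $\lambda\in(0,1)$ and some stake, which we scale to have the form $x=p_0-q_0$. Then $e$ is non-terminal. Fix $\alpha\in(\lambda,1)$ and put

$$p=\frac{\alpha(e\cdot p_0)+q_0}{1+\alpha},\qquad q=\frac{\alpha(e\cdot q_0)+p_0}{1+\alpha}.$$

Then $p-q=(\alpha(e\cdot x)-x)/(1+\alpha)$ is a stake.

Build an episodic MDP in which the choice of action matters only at one state $s$. It has two actions. With probability $\alpha$, either action emits $e$ and returns to $s$. Otherwise, action 1 makes the first transition of a separate chain generating $p$, and action 2 does the same for $q$. From $s$, a policy generates the lottery

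$$(1-\alpha)\sum_{n\ge0}\alpha^n\,e^n\cdot\big(\theta_np+(1-\theta_n)q\big),$$

where $\theta_n$ is its probability of choosing action 1 at time $n$, given that it is still at $s$. For a finite-memory policy there are two cases.

1. Some $\theta_n<1$. Simulate the policy, updating its memory with the actions it proposes, but play action 1 at time $n$. This needs only finite memory and leaves every other $\theta_k$ unchanged. It adds $(1-\alpha)\alpha^n(1-\theta_n)\,e^n\cdot(p-q)$ to the lottery. That difference is a stake, so the new policy is strictly better.

2. Every $\theta_n=1$. Subtracting the lottery of the policy that always plays action 2 leaves
$$\frac{1-\alpha}{1+\alpha}\sum_{n\ge0}\big(\alpha^{n+1}e^{n+1}\cdot x-\alpha^ne^n\cdot x\big)=-\frac{1-\alpha}{1+\alpha}\,x\prec0.$$
The sum telescopes as a function on $\mathcal E^*$, so no continuity of the preference is used. Always playing action 2 is strictly better.

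Hence no finite-memory policy is optimal at $s$, and (b) fails. ∎

**Recovering SRO's Theorem 7.** Take an LMDP with finitely many states, actions and events, and with reward $(r',\Gamma')$ satisfying $\Gamma'_{ii}(e)<1$. Choose $\beta\in(0,1)$ that bounds all diagonal entries. Replace the reward by $(r'/\beta,\Gamma'/\beta)$, and stop with probability $1-\beta$ before each transition.

The new multipliers are triangular with diagonal entries at most $1$, so the utility of a sequence grows at most polynomially in its length. Lengths under $\Delta_{\rm fs}$ have exponential tails. Expected utility therefore defines a preference on $\Delta_{\rm fs}$, and it satisfies the basic axioms and Weak Impatience.

The $k$th term of the return is multiplied by $\beta^{-k}$ and is received with probability $\beta^k$. All values and $Q$-values thus agree with those of the original LMDP, and Theorem 4 gives the greedy characterization of its uniformly optimal policies.
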